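# Interneurons with diverse plasticity rates accelerate statistical adaptation in recurrent networks with monotone nonlinearities

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipshutz, Pehlevan and Chklovskii showed that a linear whitening network with interneurons converges in a time logarithmic in its initialization, while direct connections need linear time. They hypothesized that interneurons also accelerate other recurrent networks. We study $n$ principal neurons with any monotone nonlinearity that derives from a convex potential minimized at zero, assuming that activities equilibrate between synaptic updates. Let $\epsilon$ be the target accuracy, and let $\kappa\ge(20n/\epsilon)^2$ bound the input amplitude and the size and conditioning of the initial weights. We divide the interneurons into $O(n^2\epsilon^{-2}\log\kappa)$ types, each with full-rank initial weights, that follow the same Hebbian rule at suitably spread rates. The continuous synaptic dynamics then adapt in time $O(n\epsilon^{-2}\log\kappa)$, with constants independent of the nonlinearity and the inputs. For fixed input statistics, the objective is nearly minimal from then on. For arbitrarily changing statistics, the output covariance averaged up to that time is at most $(1+2\epsilon)I$, and the cost after a short transient is competitive with the best fixed weights. We prove an analogous result for the online algorithm with bounded activities. In changing environments this diversity is necessary. Already for two linear neurons, $m$ rates guarantee the covariance bound at time $T$ only if $T=\Omega(\log\kappa)$ and $mT=\Omega(\log^2\kappa)$, and a periodic environment can defeat a single rate forever.

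## 1 Introduction

Sensory circuits face inputs whose variances and correlations change over orders of magnitude, and they adapt on many timescales (Fairhall et al., 2001; Wark et al., 2007). Much of the recurrent communication in these circuits passes through local interneurons. Lipshutz et al. (2023) found a computational reason for this arrangement. In a linear network that whitens inputs with fixed statistics, interneurons reduce the learning time from linear to logarithmic in the initial weights. Does this advantage survive when the neurons are nonlinear and the statistics keep changing?

Lipshutz et al. hypothesized that interneurons accelerate learning whenever they overparameterize the objective of a network with direct connections. Their proof uses a Lyapunov function that is special to linear neurons. With nonlinear neurons, the overparameterized objective can have suboptimal saddle points. With changing statistics, there is no fixed target. In both cases the weights are multiplied by a sequence of noncommuting matrices, and this sequence depends on the weights themselves.

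In this work, we show that a spread of plasticity rates across the interneurons removes these obstacles. If an output direction has too much variance on average, interneurons that share one rate may fail to respond, because successive updates can cancel. The cancellation cannot occur at all the rates of a sufficiently fine and wide grid. Some type of interneuron would then grow exponentially, and inhibitory feedback rules this out.

Our analysis is related to several lines of work. Acceleration by overparameterization was studied in feedforward linear networks by Arora et al. (2018). Li et al. (2021) showed that factorized gradient flow on a convex objective can linger near low-rank saddle points. Duong et al. (2023) combined fast gains with slow synapses in a linear whitening circuit. Matrix exponentiated gradient (Tsuda et al., 2005) has guarantees for arbitrary sequences, but it is not a local learning rule. The closest results concern Oja's rule. It has small regret on commuting sequences (Garber, 2023), and a periodic sequence defeats it at any fixed step size (arXiv:2612.14446). A one-vector algorithm with a randomly drawn step parameter has nearly optimal regret on sequences that are fixed in advance (arXiv:2612.21107). The benefit of varying the step size in that setting is therefore known, and the use of complex analysis to bound matrix products from below is due to Sutter et al. (2017) and Garg et al. (2018). In a recurrent circuit the sequence reacts to the rates, so averaging over a random rate does not apply. We need a deterministic statement about finitely many rates, and we determine how their number must grow.

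In summary, let $\kappa$ denote the dynamic range of the inputs and initial weights.

1. With $O(\log\kappa)$ suitably spread rates, the continuous synaptic dynamics adapt in time $O(\log\kappa)$ for every nonlinearity in our class and every environment. The constants are explicit and depend only on the number of neurons and the accuracy (Theorem 1). A similar result holds for the online algorithm with bounded activities (Theorem 3).
2. In changing environments, logarithmic time is optimal, and achieving it requires $\Omega(\log\kappa)$ distinct rates, already for two linear neurons (Theorem 2).
3. On a fixed finite dataset with a standard activation function, one rate suffices for logarithmic time, with a non-explicit constant that depends on the problem (Proposition 2).

## 2 Statistical whitening with nonlinear neurons

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean norm, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. By covariance we mean the uncentered second moment.

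At time $t$ the input $x\in\mathbb R^n$ is drawn from a distribution with finite second moment that depends measurably on $t$. We write $\mathbb E_t$ for its expectation. Throughout, the *potential* $\phi:\mathbb R^n\to[0,\infty]$ is convex and lower semicontinuous, with $\phi(0)=0$. For fixed statistics, the task is
$$
\max_{y(\cdot)}\ \mathbb E\big[2x^\top y-2\phi(y)\big]\qquad\text{subject to}\qquad \mathbb E[yy^\top]\preceq I. \tag{1}
$$
When $\phi=0$ and the input covariance is invertible, the constraint is saturated and the solution is ZCA whitening. This is the case treated by Lipshutz et al. (2023).

## 3 Objectives for deriving the networks

### 3.1 Direct recurrent connections

A Lagrange multiplier $M\succ0$ for the constraint in (1) gives the convex objective
$$
U_t(M):=\operatorname{Tr}M+\mathbb E_t\max_y\big[2x^\top y-2\phi(y)-y^\top My\big].
$$
The unique maximizer $y=y(x,M)$ satisfies $x-My\in\partial\phi(y)$. It is the equilibrium response of a network with recurrent weights $-M$.

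For example, let $\psi$ be a continuous nondecreasing activation function with $\psi(0)=0$, such as the rectifier or $\tanh$. The choice $\phi(y)=\sum_i\int_0^{y_i}\psi^{-1}$ gives the standard rate equation $y=\psi(x-My)$.

Let $K_t(M):=\mathbb E_t[yy^\top]$ be the output covariance. The subgradient inequality gives $y^\top(x-My)\ge\phi(y)\ge0$. Hence
$$
y^\top My\le x^\top y,\qquad U_t(M)\ge\operatorname{Tr}M+\langle K_t(M),M\rangle\ge\operatorname{Tr}M. \tag{2}
$$
Using $y(x,M)$ as a trial response in the definition of $U_t(N)$ gives
$$
U_t(N)\ge U_t(M)+\langle I-K_t(M),\,N-M\rangle,\qquad N\succ0. \tag{3}
$$
Moreover, $\nabla U_t=I-K_t$ (Appendix B.1). For fixed statistics we drop the index $t$ and write $U^*=\inf_{M\succ0}U(M)$.

### 3.2 An overparameterized objective with several types of interneurons

Fix rates $0<\eta_1<\dots<\eta_m\le1$, and substitute
$$
M=\sum_{j=1}^m\eta_jV_jV_j^\top=\sum_{j=1}^mW_jW_j^\top,\qquad W_j=\sqrt{\eta_j}\,V_j\in\mathbb R^{n\times k_j},\quad k_j\ge n.
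$$
The columns of $W_j$ are the synaptic weights of the interneurons of type $j$. For $m=1$ this is the overparameterization of Lipshutz et al. (2023).

## 4 Derivation of a network with diverse interneurons

Gradient descent on $V_1,\dots,V_m$ with a common step size makes $W_j$ learn at a rate proportional to $\eta_j$. Taking one step per input gives the following algorithm.

> **Algorithm 1: A network with $m$ types of interneurons**
>
> For $t=1,2,\dots$:
>
> 1. Receive $x_t$. Let the activities settle at $z_j=W_j^\top y_t$ and $x_t-\sum_jW_jz_j\in\partial\phi(y_t)$.
> 2. For each type $j$, update $W_j\leftarrow W_j+\eta_j\,(y_tz_j^\top-W_j)$.

Each synapse uses only its own weight and the activities of the two neurons that it connects. The types interact only through the principal neurons.

## 5 Analyses of continuous synaptic dynamics

The continuous counterpart of Algorithm 1 is
$$
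\frac{dW_j}{dt}=\eta_j\,(K(t)-I)\,W_j,\qquad K(t):=K_t(M(t)). \tag{4}
$$
A *run* is a choice of environment and initial weights, together with the resulting solution. A run has *dynamic range at most $\kappa$* if
$$
\mathbb E_t|x|^2\le\kappa^2\ \text{ for all }t,\qquad \operatorname{Tr}M(0)\le\kappa,\qquad W_j(0)W_j(0)^\top\succeq\kappa^{-1}I\ \text{ for all }j. \tag{5}
$$
No commutation assumption is made on the initial weights. We write $\bar K_T:=\frac1T\int_0^TK(t)\,dt$. The proofs are in the appendices.

### 5.1 Direct recurrent connections

The direct network follows $dM/dt=K-I$. The linear lower bound of Lipshutz et al. (2023) extends to every potential.

**Proposition 1.** *For as long as this flow exists, $U_t(M(t))\ge\operatorname{Tr}M(0)-nt$.*

This follows from (2) and $K\succeq0$. It remains true if a positive semidefinite correction is added to keep $M$ admissible. So from $\operatorname{Tr}M(0)=\kappa$, reaching any fixed cost takes time linear in $\kappa$.

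### 5.2 One rate and fixed statistics

**Proposition 2.** *Let $m=1$ and $\eta_1=1$, and let the input distribution be fixed and finitely supported. Suppose that $\phi$ is strongly convex and definable in an o-minimal structure. For every $\epsilon>0$ there is a constant $C$, depending on $\epsilon$, $\phi$ and the input distribution, such that every run with dynamic range at most $\kappa$, where $\kappa\ge2$, satisfies $U(M(t))\le U^*+\epsilon$ for all $t\ge C\log\kappa$.*

The assumptions hold for the rectifier and for $\tanh$. This confirms the hypothesis of Lipshutz et al. (2023) for such networks. However, the proof gives no explicit bound on $C$, and it does not apply to changing statistics.

### 5.3 Diverse rates

Our main result removes both limitations.

**Theorem 1.** *Let $0<\epsilon\le\frac12$, and let*
$$
a=\frac{\epsilon}{20n},\qquad \kappa\ge a^{-2},\qquad T=\frac{60\,n}{\epsilon^2}\log\kappa.
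$$
*Suppose that $\eta_1=a$, $\eta_m=1$, and consecutive rates differ by at most $1/(80nT)$. Then, for every potential, every run of (4) with dynamic range at most $\kappa$ satisfies*
$$
\bar K_T\preceq(1+2\epsilon)I \tag{6}
$$
*and, for every $N\succ0$,*
$$
\frac1T\int_{\epsilon T/3}^TU_t(M(t))\,dt\le\frac{1+2\epsilon}{T}\int_0^TU_t(N)\,dt+\frac\epsilon\kappa. \tag{7}
$$

Equally spaced rates meet the condition with $m=\lceil80nT\rceil+1=O(n^2\epsilon^{-2}\log\kappa)$. Inequality (6) says that the outputs nearly satisfy the constraint in (1) on average. Inequality (7) says that this is not achieved by excessive inhibition.

**Corollary 1.** *Suppose in addition that the statistics are fixed and $U^*\ge1/\kappa$. Then*
$$
U(M(t))\le(1+4\epsilon)\,U^*\qquad\text{for all }t\ge T.
$$
*If $U$ has a minimizer $M^*\succ0$, then also $\|\bar K_T-I\|\le3\epsilon\,U^*/\lambda_{\min}(M^*)$.*

To explain the proof, freeze the path $K(t)$ that the circuit actually produced. For a complex rate $s$, define
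$$
\frac{d\Phi_t(s)}{dt}=s\,(K(t)-I)\,\Phi_t(s),\qquad\Phi_0(s)=I. \tag{8}
$$
Then $W_j(T)=\Phi_T(\eta_j)W_j(0)$. Feedback keeps the weights polynomial in $\kappa$, so $\Phi_T$ is bounded at the $m$ rates. The quantity to be controlled is its derivative at zero, $\Phi_T'(0)=T(\bar K_T-I)$. The next lemma connects the two.

**Lemma 1.** *Let $\sigma>0$ and $R\ge1$. Let $f$ be entire and real on the real axis, with $f(0)=1$ and $|f(s)|\le e^{\sigma\operatorname{Re}s}$ for $\operatorname{Re}s\ge0$. Suppose that $|f(s_j)|\le R$ at points $0<s_1<\dots<s_m$ whose consecutive gaps are at most $1/(40\sigma)$. Then*
$$
f'(0)\le\frac{\log(3R)}{s_1}+8\sigma\,\frac{s_1}{s_m}.
$$

The lemma is deterministic, so it does not matter that $K(t)$ depends on the rates.

### 5.4 Diversity is necessary

The following lower bounds hold for the linear network of Lipshutz et al. (2023).

**Theorem 2.** *Let $n=2$, $\phi=0$ and $\kappa\ge8$. Consider any $m\le\kappa$ rates in $(0,1]$, and runs of (4) with dynamic range at most $\kappa$.*

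*(a) If $\bar K_T\prec\frac98I$ in every such run, then*
$$
T>\tfrac23\log\kappa\qquad\text{and}\qquad mT>\tfrac1{324}(\log\kappa)^2.
$$

*(b) If $\kappa\ge2e^{48m/\eta_1}$, then some such run with periodic statistics has $\lambda_{\max}(\bar K_T)\to\frac54$ as $T\to\infty$.*

*(c) If $\kappa$ exceeds a constant depending only on $\eta_1$, then some such run has $\lambda_{\max}(\bar K_T)\ge1+\eta_1/16-3/T$ for all $T>0$.*

*The runs constructed have Gaussian inputs with covariance between $\kappa^{-2}I$ and $\kappa^2I$.*

Fix $\epsilon<1/16$. By (a), the time in Theorem 1 has the optimal order in $\kappa$, and any population that achieves this order has $\Omega(\log\kappa)$ types. By (b), no number of interneurons with a common rate can replace this diversity. By (c), accuracy $\epsilon$ at large $\kappa$ requires a rate of order $\epsilon$ or smaller, however many types there are.

## 6 Analysis of the online algorithm

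We now consider Algorithm 1 itself on an arbitrary input sequence, which may depend on past outputs. Here $U_t$ is the objective for the single input $x_t$, and $M_t$ is the value of $M$ after $t$ updates. The first condition in (5) becomes $|x_t|\le\kappa$.

**Theorem 3.** *Suppose that $\phi(y)=\infty$ whenever $|y|^2>L$, where $L\ge1$. Let $0<\epsilon\le\frac12$, and let*
$$
b=\frac\epsilon L,\qquad a=\frac{b^2}{30},\qquad\kappa\ge\frac1a,\qquad T=\Big\lceil\frac{150L^2}{\epsilon^3}\log\kappa\Big\rceil.
$$
*Suppose that $\eta_1=a$, $\eta_m=b$, and consecutive rates differ by at most $1/(80LT)$. Then every run of Algorithm 1 with dynamic range at most $\kappa$ satisfies*
$$
\frac1T\sum_{t=1}^Ty_ty_t^\top\preceq(1+3\epsilon)I
$$
*and, for every $N\succ0$,*
$$
\frac1T\sum_{\epsilon T<t\le T}U_t(M_{t-1})\le\frac{1+5\epsilon}T\sum_{t=1}^TU_t(N)+\frac\epsilon\kappa.
$$

For $\tanh$ neurons one can take $L=n$. It suffices to use $O(L^2\epsilon^{-2}\log\kappa)$ types. The interval of rates does not depend on the input amplitude or on the initial weights.

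## 7 Discussion

The logarithmic adaptation time of networks with interneurons extends from linear neurons to monotone nonlinear ones. With a spread of plasticity rates it also extends to changing environments, with constants that do not depend on the neurons or their inputs.

With one rate, the dynamics of $M$ are the same for every number $k\ge n$ of interneurons. Our results give additional interneurons a function: they supply additional timescales. In this model, the number of timescales needed for adaptation in logarithmic time grows like the logarithm of the dynamic range.

The results have several limitations.

- In changing environments, the covariance guarantee is one-sided, and it concerns the average over a window of length $T$. To apply it to a later window, one must re-evaluate $\kappa$ at the start of that window.
- The lower bounds use changing environments designed with knowledge of the rates.
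- We have not optimized the dependence on $n$ and $\epsilon$. Theorem 1 uses $O(n^3\epsilon^{-2}\log\kappa)$ interneurons.
- We assume equilibrated activities and reciprocal weights, and we do not impose Dale's principle.

## Appendix A. Proof of Lemma 1

Step 1 localizes a classical sampling argument for functions of exponential type (Boas, 1954). Step 2 is a harmonic measure estimate in the spirit of Sutter et al. (2017) and Garg et al. (2018).

The growth bound gives $f'(0)\le\sigma$. This proves the lemma if $\sigma s_1<1$ or $8s_1\ge s_m$. Assume that neither holds, and put $r=2s_1$ and $\rho=s_m/4$, so that $r<\rho$.

**Step 1: $|f|\le2R$ on $[r,\rho]$.** Fix $c\in[r,\rho]$. For $s\ne0$ define
$$
g(s)=f(s)\exp\big(-2\sigma(s-c)^2/s\big).
$$
If $\operatorname{Re}s\ge0$, then $\operatorname{Re}[(s-c)^2/s]\ge\operatorname{Re}s-2c$, so $|g(s)|\le e^{4\sigma c}$. For real $s>0$ we have $|g(s)|\le|f(s)|$ and
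$$
|g(s)|\le\exp\big(\sigma s\,[1-2(1-c/s)^2]\big).
$$
The last expression is at most $1$ outside $[c/2,4c]$.

Let $S=\sup_{s>0}|g(s)|$. Since $f(c)=g(c)$, it suffices to show that $S\le2R$. We may assume $S>1$. Then the supremum is attained at some $s_*\in[c/2,4c]\subseteq[s_1,s_m]$.

Apply the three-lines theorem to $v\mapsto g(e^v)$ on each half of the strip $|\operatorname{Im}v|\le\pi/2$. Since $S>1$ and $8/\pi<3$, it gives
$$
|g(e^v)|\le S\,e^{3\sigma c|\operatorname{Im}v|}.
$$
Cauchy's estimate on discs of radius $1/(3\sigma c)\le1/6$ yields $|\frac d{dv}g(e^v)|\le3e\sigma cS$ for real $v$.

The first sample point $s_j\ge s_*$ satisfies $\log(s_j/s_*)\le(s_j-s_*)/s_*\le1/(20\sigma c)$. Therefore
$$
S\le|g(s_j)|+\tfrac{3e}{20}S\le R+\tfrac12S.
$$

**Step 2: from the interval to the derivative.** The map $s(\xi)=2r\xi/(1+\xi^2)$ sends the half-disc $\{|\xi|<1,\ \operatorname{Re}\xi>0\}$ into the right half-plane, and $s(e^{i\theta})=r/\cos\theta$. Hence
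$$
G(\xi)=\log|f(s(\xi))|-\sigma\operatorname{Re}s(\xi)
$$
is subharmonic and nonpositive on the half-disc.

Let $\theta_0=\arccos(r/\rho)$. Define $\chi(\theta)=\log(2R)-\sigma r/\cos\theta$ for $|\theta|\le\theta_0$, and $\chi(\theta)=0$ for $\theta_0<|\theta|\le\pi/2$. Extend $\chi$ to the circle by $\chi(\pi-\theta)=-\chi(\theta)$.

The Poisson integral of $\chi$ is bounded and vanishes on the imaginary diameter. By Step 1, it dominates $G$ on the boundary of the half-disc, apart from finitely many points. By the maximum principle for functions bounded above, it dominates $G$ inside.

At a real point $\xi$, the Poisson kernel is $1+2\xi\cos\theta+O(\xi^2)$. Thus, as $\xi\downarrow0$,
$$
2r\,(f'(0)-\sigma)\,\xi+O(\xi^2)=G(\xi)\le\frac{4\xi}\pi\int_0^{\theta_0}\big(\log(2R)\cos\theta-\sigma r\big)\,d\theta+O(\xi^2).
$$
It follows that
$$
f'(0)\le\frac{2\log(2R)}{\pi r}+\frac{2\sigma}\pi\arcsin\frac r\rho\le\frac{\log(3R)}{s_1}+8\sigma\frac{s_1}{s_m}.\qquad\square
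$$

## Appendix B. Proofs of main results

### B.1 Preliminaries

By (2), $|y(x,M)|\le|x|/\lambda_{\min}(M)$. Monotonicity of $\partial\phi$ gives
$$
|y(x,M)-y(x,M')|\le\|M-M'\|\,|y(x,M')|/\lambda_{\min}(M).
$$
So under (5), $K_t$ is locally Lipschitz on the positive definite matrices, uniformly in $t$. Together with (3), this shows that $\nabla U_t=I-K_t$.

Since $K\succeq0$, the smallest singular value of $\Phi_t(\eta_j)$ is at least $e^{-t}$. Hence $M(t)\succeq e^{-2t}\kappa^{-1}I$, the matrix $K(t)$ is bounded on bounded time intervals, and (4) has a unique global solution.

For fixed statistics,
$$
\frac d{dt}U(M(t))=-2\sum_j\eta_j\|(K-I)W_j\|_{\rm Frob}^2\le0. \tag{9}
$$

We will use the energy $E:=\sum_j\|W_j\|_{\rm Frob}^2/\eta_j$. It satisfies $\eta_1E\le\operatorname{Tr}M\le\eta_mE$. Along (4),
$$
\dot E=2\langle K-I,M\rangle. \tag{10}
$$

### B.2 Proof of Proposition 2

Let $\mu$ be the modulus of strong convexity. The two estimates on $y$ in B.1 then hold with $\mu$ in place of $\lambda_{\min}(M)$. So $K$ is Lipschitz on the positive semidefinite cone, and $U$ has a minimizer $M^*\succeq0$. The dynamics of $M$ are autonomous, so we may take $W(0)=M(0)^{1/2}$.

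By (2) and (10), $\frac d{dt}\operatorname{Tr}M\le2\mathbb E|x|^2/\mu-2\operatorname{Tr}M$. Therefore $\operatorname{Tr}M\le\rho:=1+\mathbb E|x|^2/\mu$ for all $t\ge t_0:=\frac12\log\kappa$.

We use a theorem of Kurdyka (1998): for a definable $C^1$ function on Euclidean space, the gradient trajectories contained in a given bounded open ball have uniformly bounded length. Apply it to $W\mapsto U(WW^\top)$. It shows that the total variation of $K(t)$ on $[t_0,\infty)$ is bounded independently of the run.

Put $\delta=\epsilon/(4+4\operatorname{Tr}M^*)$. Split $[t_0,\infty)$ into at most $J$ intervals, on each of which $K$ has total variation at most $\delta$. Here $J$ does not depend on the run. Let $t_1$ be the left end of one interval, and let $t_2$ be a point in it with $U(M(t_2))>U^*+\epsilon$. We claim that $t_2\le C_1(t_1+\log\kappa)$, with $C_1$ independent of the run.

Since $0\le\operatorname{Tr}M\le\rho$, equation (10) gives a time $t'\in[t_1,t_1+\rho/\epsilon]$ at which $\langle I-K,M\rangle\le\epsilon/2$. If $t'\ge t_2$, the claim holds. Otherwise (3) and (9) give $\langle K(t')-I,M^*\rangle>\epsilon/2$, so $K(t')-I$ has an eigenvalue greater than $2\delta$.

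Start $\dot v=(K-I)v$ at time $t'$ from a corresponding unit eigenvector. The Rayleigh quotient $r=v^\top(K-I)v/|v|^2$ satisfies, almost everywhere,
$$
\dot r=2\Big(\frac{|(K-I)v|^2}{|v|^2}-r^2\Big)+\frac{v^\top\dot Kv}{|v|^2}\ge-\|\dot K\|.
$$
Thus $r\ge\delta$ on $[t',t_2]$, and $|v(t_2)|\ge e^{\delta(t_2-t')}$. Since $W$ obeys the same linear equation,
$$
\rho\ge\|M(t_2)\|\ge e^{2\delta(t_2-t')}\lambda_{\min}(M(t'))\ge e^{2\delta(t_2-t')-2t'}/\kappa.
$$
This proves the claim. Applying it to the at most $J$ intervals in turn, and using (9), proves the proposition. $\square$

### B.3 Proof of Theorem 1

Note that $T=3\log\kappa/(a\epsilon)$ and $E(0)\le\kappa/a$.

**The weights stay bounded.** Let $t\le T$ and suppose that $E\le\kappa^3$ on $[0,t]$. Since $W_j(t)W_j(t)^\top\succeq\kappa^{-1}\Phi_t(\eta_j)\Phi_t(\eta_j)^\top$, we have
$$
\|\Phi_t(\eta_j)\|\le\kappa^2\qquad\text{for all }j. \tag{11}
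$$
Liouville's formula at the rate $\eta_m=1$ gives
$$
\int_0^t\operatorname{Tr}K=nt+\log\det\Phi_t(1)\le nT+2n\log\kappa\le2nT. \tag{12}
$$
By (2), (10) and the Cauchy–Schwarz inequality, $\dot E\le2\kappa\sqrt{\operatorname{Tr}K}\le\kappa(1+\operatorname{Tr}K)$. Hence
$$
E(t)\le\kappa\,(1/a+T+2nT)\le4nT\kappa=240n^2\epsilon^{-2}\kappa\log\kappa<\kappa^3,
$$
where we used $\kappa\ge400n^2\epsilon^{-2}$. By continuity, $E<\kappa^3$ on all of $[0,T]$. So (11) and (12) hold at $t=T$.

**The covariance bound.** Fix a real unit vector $u$ and let $f(s)=u^\top\Phi_T(s)u$. This function is entire and real on the real axis, with $f(0)=1$ and $f'(0)=T\,u^\top(\bar K_T-I)u$.

Because $K$ is real and symmetric, the vector $v=\Phi_t(s)u$ satisfies
$$
\frac d{dt}|v|^2=2(\operatorname{Re}s)\,v^*(K-I)v\le2(\operatorname{Re}s)(\operatorname{Tr}K)|v|^2\qquad\text{for }\operatorname{Re}s\ge0.
$$
By (11) and (12), Lemma 1 applies with $\sigma=2nT$, $R=\kappa^2$ and $s_j=\eta_j$. It gives
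$$
f'(0)\le\frac{3\log\kappa}a+16nTa\le2\epsilon T.
$$
This proves (6).

**The cost bound.** Put $q(t)=U_t(N)+\langle K(t)-I,N\rangle$. By (2), $q\ge0$. By (3) and (10),
$$
\tfrac12\dot E+U_t(M(t))\le q(t). \tag{13}
$$
Let $t_0=\epsilon T/3=(\log\kappa)/a$. Since $U_t(M)\ge aE$, inequality (13) gives
$$
\tfrac12E(t_0)\le\tfrac12e^{-2at_0}E(0)+\int_0^{t_0}q\le\frac1{2a\kappa}+\int_0^{t_0}q.
$$
Now integrate (13) over $[t_0,T]$, and use $E(T)\ge0$ and $1/a\le\epsilon T/3$. We obtain
$$
\frac1T\int_{t_0}^TU_t(M(t))\,dt\le\frac\epsilon{6\kappa}+\frac1T\int_0^TU_t(N)\,dt+\langle\bar K_T-I,N\rangle. \tag{14}
$$
By (6), the last term is at most $2\epsilon\operatorname{Tr}N$. Since $\operatorname{Tr}N\le U_t(N)$ for every $t$, this proves (7). $\square$

### B.4 Proof of Corollary 1

By (7), (9) and $U^*\ge1/\kappa$,
$$
(1-\epsilon/3)\,U(M(T))\le(1+3\epsilon)U^*.
$$
For $\epsilon\le\frac12$ this implies $U(M(T))\le(1+4\epsilon)U^*$. By (9), the bound persists for $t\ge T$.

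Next, (14) with $N=M^*$ gives $\langle I-\bar K_T,M^*\rangle\le\epsilon U^*/2$. The matrix $Q=(1+2\epsilon)I-\bar K_T$ is positive semidefinite, and $\langle Q,M^*\rangle\le3\epsilon U^*$. Hence $\|Q\|\le3\epsilon U^*/\lambda_{\min}(M^*)$. The second claim follows from $\|\bar K_T-I\|\le\max(2\epsilon,\|Q\|)$ and $U^*\ge\lambda_{\min}(M^*)$. $\square$

### B.5 Proof of Theorem 2

**Prescribing the outputs.** Let $A(t)$ be a piecewise constant path of symmetric traceless $2\times2$ matrices with $\|A(t)\|\le\frac12$. Put $K=I+A$ and define $\Phi_t$ by (8). Choose $W_j(0)$ with $W_j(0)W_j(0)^\top=I/m$, and set $W_j(t)=\Phi_t(\eta_j)W_j(0)$.

Let the input at time $t$ be centered Gaussian with covariance $M(t)K(t)M(t)$. Since $y=M^{-1}x$, these weights solve (4), and the output covariance is $K(t)$.

Suppose that $\|\Phi_t(\eta_j)\|\le R$ for all $t$ and $j$. As $\det\Phi_t=1$, we have $R^{-2}I\preceq M(t)\preceq R^2I$. If $2R^2\le\kappa$, then (5) holds and the input covariance lies between $\kappa^{-2}I$ and $\kappa^2I$. It therefore suffices to construct suitable paths $A$.

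The construction uses the factorization of lossless filter banks (Vaidyanathan, 1993), which also underlies quantum signal processing (Haah, 2019).

**Lemma 2.** *Let $H\subset[a,1]$ be a finite nonempty set, where $a>0$. There is a path $A$ as above with integer period $\tau\le24|H|/a$ such that*

- *the mean of $A$ over one period has eigenvalues $\pm\frac14$;*
- *$\Phi_{2\tau}(\eta)=-I$ for every $\eta\in H$.*

*In particular, $\|\Phi_t(\eta)\|\le e^\tau$ for all $t\ge0$ and $\eta\in H$.*

*Proof.* Let $\nu=\lceil2/a\rceil\le3/a$, $d=2\nu|H|$ and $\tau=4d$. Define the even trigonometric polynomial
$$
F(\omega)=\cos(d\omega)\prod_{\eta\in H}\Big(1-\frac{(1-\cos\nu\omega)^2}{(\cosh\nu\eta-1)^2}\Big),
$$
which has degree $\tau/2$. Since $\cosh\nu\eta\ge\cosh2>3$, each factor in the product lies in $[0,1]$ for real $\omega$. Thus $|F|\le1$. Also $F(\omega)=1-d^2\omega^2/2+O(\omega^4)$, and $F(-i\eta)=0$ for $\eta\in H$.

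Let $p$ be the real polynomial with $p(e^{i\omega})=e^{i\tau\omega/2}F(\omega)$. It satisfies
$$
p(w)=w^\tau p(1/w),\qquad p(1)=1,\qquad p'(1)=\tau/2,\qquad p(e^\eta)=0\quad(\eta\in H).
$$
By the Fejér–Riesz theorem, there is a real polynomial $g$ of degree at most $\tau$ with $|g(e^{i\omega})|^2=1-F(\omega)^2$. Expanding at $\omega=0$ gives $g(1)=0$ and $|g'(1)|=d$. The real polynomial matrix
$$
B(w)=\begin{pmatrix}p(w)&-w^\tau g(1/w)\\ g(w)&p(w)\end{pmatrix}
$$
is unitary on $|w|=1$, has determinant $w^\tau$, and satisfies $B(1)=I$.

Every such matrix is a product of $\tau$ factors $I+(w-1)vv^\top$ with real unit vectors $v$. We show this by induction on $\tau$. If $\tau\ge1$, choose a real unit vector $v$ with $B(0)v=0$. Then $B(w)\,(I+(w^{-1}-1)vv^\top)$ is again polynomial and has the same properties, with $\tau-1$ in place of $\tau$. If $\tau=0$, then $B(w)^{-1}=B(1/w)^\top$ is polynomial in both $w$ and $1/w$, so $B=I$.

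Number the factors from right to left. Set $A(t)=v_iv_i^\top-\frac12I$ on $[i-1,i)$, and extend periodically. Then
$$
\Phi_\tau(\eta)=e^{-\tau\eta/2}B(e^\eta).
$$
For $\eta\in H$ this matrix has trace $0$ and determinant $1$, so its square is $-I$.

The integral of $A$ over one period is the symmetric matrix $B'(1)-\frac\tau2I$. Its diagonal vanishes, and its off-diagonal entries equal $g'(1)=\pm\tau/4$. Finally, $\|\Phi_t(\eta)\|\le e^{t/2}$ and $\Phi_{t+2\tau}(\eta)=-\Phi_t(\eta)$ give the last claim. $\square$

**Part (a).** Let $\Lambda=\frac13\log\kappa$. Since $\kappa\ge8$, the value $R=e^\Lambda$ satisfies $2R^2\le\kappa$. We set $A=0$ after time $T$, so only $[0,T]$ matters.

Put $a=2\Lambda/T$. Every rate $\eta\le a$ satisfies $\|\Phi_t(\eta)\|\le e^{aT/2}=R$, whatever the path $A$. If all the rates were at most $a$, the choice $A=\operatorname{diag}(\frac12,-\frac12)$ would give $\lambda_{\max}(\bar K_T)=\frac32$, contrary to the hypothesis. So some rate exceeds $a$. In particular $a<1$, that is, $T>2\Lambda$.

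Apply Lemma 2 to the rates that exceed $a$. The period satisfies $\tau\le12mT/\Lambda$. Suppose that $\tau\le\Lambda/3$. Then the run has dynamic range at most $\kappa$, and $T\ge6\tau$. Allowing for one incomplete period,
$$
\lambda_{\max}(\bar K_T)\ge1+\frac14-\frac{3\tau}{4T}\ge\frac98,
$$
which is a contradiction. Hence $\tau>\Lambda/3$, and $mT>\Lambda^2/36=(\log\kappa)^2/324$.

**Part (b).** Apply Lemma 2 to all the rates, with $a=\eta_1$ and $R=e^\tau\le e^{24m/\eta_1}$. Both $M$ and $K$ have period $2\tau$, so the input statistics are periodic.

**Part (c).** Let $Z=\operatorname{diag}(1,-1)$, $X=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ and $\delta=\eta_1/4$. Let $A$ cycle through $-X/2,\,-Z/2,\,X/2,\,Z/2$, with durations $1,\,1-\delta,\,1,\,1+\delta$. Its mean is $\eta_1Z/16$. Allowing for one incomplete period gives the stated bound on $\lambda_{\max}(\bar K_T)$.

It remains to bound $\Phi_t(\eta)$ for $\eta\in[\eta_1,1]$. Put $c=\eta/2$ and $c_\pm=(1\pm\delta)c$. Then $\Phi_4(\eta)=e^{c_+Z}e^{cX}e^{-c_-Z}e^{-cX}$. Using $XZ=-ZX$, we find
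$$
\tfrac12\operatorname{Tr}\Phi_4(\eta)=1+2\sinh^2(\delta c)-2\sinh c_+\sinh c_-\sinh^2c.
$$
Since $\delta\le c/2\le\frac14$, we have $\sinh(\delta c)\le\delta\sinh c$ and
$$
\delta^2<(1-\delta^2)c^2\le\sinh c_+\sinh c_-\le\sinh^2c<\tfrac12.
$$
So the half-trace lies in $(0,1)$. Thus $\Phi_4(\eta)$ has distinct eigenvalues on the unit circle. By compactness, its powers are bounded uniformly in $\eta\in[\eta_1,1]$. Hence $R$ can be chosen to depend only on $\eta_1$. $\square$

### B.6 Proof of Theorem 3

Note that $T\ge5\log\kappa/(a\epsilon)$ and $E_0\le\kappa/a$. Each update multiplies $W_j$ by the invertible matrix $(1-\eta_j)I+\eta_jy_ty_t^\top$, so $M_t\succ0$ for all $t$.

**The weights stay bounded.** Write $M=M_{t-1}$ and $y=y_t$. We have
$$
\|(yy^\top-I)W_j\|_{\rm Frob}^2\le\|W_j\|_{\rm Frob}^2+L|W_j^\top y|^2.
$$
Expanding the update and using $\eta_j\le\epsilon/L$ gives
$$
E_t-E_{t-1}\le2\langle yy^\top-I,M\rangle+\epsilon\,(\operatorname{Tr}M+y^\top My). \tag{15}
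$$
By (2), $y^\top My\le\kappa\sqrt L$. So the right side is at most $3\kappa\sqrt L-aE_{t-1}$, and by induction $E_t\le3\kappa\sqrt L/a$. Therefore $\|W_j\|^2\le bE_t\le\kappa^3$ at all times.

**The covariance bound.** Define the entire matrix function
$$
\Psi(s)=\prod_{t=1}^T\Big(I+\frac{e^{Ls}-1}L\,y_ty_t^\top\Big),
$$
with later factors on the left. Each factor is normal, and its eigenvalues are convex combinations of $1$ and $e^{Ls}$. Hence $\|\Psi(s)\|\le e^{LT\operatorname{Re}s}$ for $\operatorname{Re}s\ge0$.

For $0\le\eta\le b$, put $\zeta=\eta/(1-\eta)$ and $s(\eta)=L^{-1}\log(1+L\zeta)$. Then
$$
s'(\eta)=\frac1{(1-\eta)(1-\eta+L\eta)}\in[\tfrac23,2].
$$
Also $\zeta\le(1+\epsilon)s(\eta)$, because $L\zeta\le2\epsilon$ and $x\le(1+x/2)\log(1+x)$ for $x\ge0$.

Let $s_j=s(\eta_j)$. The weights after $T$ updates are $(1-\eta_j)^T\Psi(s_j)W_j(0)$, and $(1-\eta_j)^{-1}=1+\zeta_j\le e^{(1+\epsilon)s_j}$. So, for a real unit vector $u$, the function
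$$
f(s)=e^{-(1+\epsilon)Ts}\,u^\top\Psi(s)u
$$
satisfies $|f(s_j)|\le\kappa^2$. The gaps between the $s_j$ are at most $1/(40LT)$. Moreover, $s_1\ge2a/3$ and $s_1/s_m\le3a/b$. Lemma 1 with $\sigma=LT$ gives
$$
\sum_{t=1}^T(u^\top y_t)^2-(1+\epsilon)T=f'(0)\le\frac{9\log\kappa}{2a}+\frac{24LTa}b\le2\epsilon T.
$$

**The cost bound.** Put $q_t=U_t(N)+\langle y_ty_t^\top-I,N\rangle\ge0$. By (2), (3) and (15),
$$
\tfrac12(E_t-E_{t-1})+(1-\epsilon/2)\,U_t(M_{t-1})\le q_t. \tag{16}
$$
In particular, $E_t\le(1-a)E_{t-1}+2q_t$. Let $t_0=\lfloor\epsilon T\rfloor\ge2\log\kappa/a$. Then
$$
\tfrac12E_{t_0}\le\frac1{2a\kappa}+\sum_{t\le t_0}q_t.
$$
Sum (16) over $t_0<t\le T$, and use the covariance bound together with $\operatorname{Tr}N\le U_t(N)$. This gives
$$
(1-\epsilon/2)\sum_{t_0<t\le T}U_t(M_{t-1})\le\frac{\epsilon T}{2\kappa}+(1+3\epsilon)\sum_{t=1}^TU_t(N).
$$
Since $(1+3\epsilon)/(1-\epsilon/2)\le1+5\epsilon$ for $\epsilon\le\frac12$, the theorem follows. $\square$
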